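# Exact Module Counts for Tracking-Frontier Reinforcement Learning with Temporal Logic on Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Hasanbeig, Xiao, Abate and Kan learn temporal logic tasks with $f$ accepting sets by paying the first visit to each set in each round. Their learner observes the set of pending indices, the tracking frontier, which takes exponentially many values. This paper determines how far that input can be compressed while the reward is kept.

We study fixed points of one-step temporal-difference learning on finite Markov decision processes (MDPs). The learner sees the frontier only through a module index and trains on its own episodes. Let $\kappa$ be the probability per step of exploring or ending the episode. Let $\theta$ be the ratio of the two discount rates, which the method sends to zero. In this limit, the least number of modules for which all fixed points maximize the satisfaction probability is exactly $f$ if $\kappa/\theta\to0$, and exactly $2^f-1$ otherwise. The first case needs randomized actors.

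The lower bound $2^f-1$ extends to the dimension of critics that are linear in fixed features of the frontier, assuming a bias term, uniformly covering data and possibly overlapping accepting sets. Convergence to the fixed points is not studied.

## 1 Introduction

A task in linear temporal logic (LTL) can be translated into a limit-deterministic generalized Büchi automaton (LDGBA) [2]. The agent must then visit each of $f$ accepting sets infinitely often. Cai et al. [1] record the sets still pending in the current round and pay for each removal from this *tracking frontier*. The sets may be visited in any order, which makes the reward dense. The frontier is added to the learner's state, giving the embedded product MDP (EP-MDP).

Storing the frontier costs only $f$ bits. Learning a value for every frontier is expensive: the Victoria Crater task of [1] has $f=12$, and so $4095$ nonempty frontiers. This work asks how many of them a critic must tell apart if the optimality guarantee of [1, Theorem 3] is to survive.

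The size of an optimal policy does not answer this question. In a finite product MDP, a randomized optimal policy needs no memory [7], and a deterministic one needs only the least pending index. The obstacle lies in learning. A critic that merges two frontiers averages their rewards, so a visit that pays once appears to pay a little every time.

**Related works:** The two-discount reward is due to Bozkurt et al. [3]. Hasanbeig et al. [4] keep a frontier outside the learner's state. Oura et al. [5] showed that deterministic policies can then fail, and embedded the frontier. They noted that their automaton is about $(2^f-1)/f$ times larger than a round-robin counter, which uses a different, order-dependent reward. Frontier rewards and the shaping scheme of [1] remain in use [6]. We know of no earlier bounds on partial observation of the frontier.

For general state aggregation, Q-learning on ergodic data converges to the solution of an averaged model [8, 9]. Fixed points for self-generated data were studied in [10, 11], and we borrow their existence argument. Aggregation can mislead Q-learning even when it preserves an optimal policy [12]. Approximation errors can also defeat greedy control when the discount is near one [13]. The closest idea to our upper bound is Van Roy's [14]: weighting an aggregation by the policy's own invariant distribution improves loss bounds. Those bounds concern the return and scale with the approximation error. Here we need exact optimality for an infinite-horizon event.

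**Contributions:** All results concern fixed points on finite MDPs.

1. If $\kappa/\theta\to0$, observing the least pending index makes every fixed point exactly optimal in the discount limit. This uses $f$ modules, and fewer never suffice (Theorems 1 and 2).
2. If $\kappa/\theta\not\to0$, or if the actor must be deterministic, no two frontiers can be merged (Theorem 3). There is thus no regime between $f$ and $2^f-1$ (Theorem 4).
3. With uniformly covering data and possibly overlapping accepting sets, a linear critic with a bias term needs $2^f-1$ fixed frontier features (Theorem 5).
4. The shaped reward of [1] depends on a second frontier that its critic does not see. This can reduce the satisfaction probability from $1$ to $0$ (Proposition 1).

## 2 Preliminaries

### 2.1 Labeled MDP and Accepting Sets

Fix $f\ge2$ and write $[f]=\{1,\dots,f\}$. We work with a finite MDP $\mathcal M=(S,A,p_S,s_0,L)$ with labels $L(s)\subseteq[f]$. It represents the standard product of a system and an LDGBA, and $L(s)$ lists the accepting sets that contain the automaton state. A path satisfies the task if every index occurs in infinitely many of its labels. Let $P^*(s)$ be the maximal satisfaction probability from $s$.

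A maximal end component (MEC) is *accepting* if every index occurs in its labels. Let $W$ be the union of the accepting MECs. We use two standard facts (see [15, Chapter 10]).

* **(F1)** $P^*$ is the maximal probability of reaching $W$, and one memoryless policy attains this probability from all states. Also, $P^*(s)=\max_a\sum_{s'}p_S(s'|s,a)P^*(s')$.
* **(F2)** Under every policy, the expected number of uses of state–action pairs outside all MECs is at most a constant depending on $\mathcal M$.

For (F2), the count has finite mean under each deterministic memoryless policy, because recurrent classes are end components. One of these finitely many policies maximizes each discounted version of the count. Monotone convergence gives the claim.

### 2.2 Tracking Frontier and Base Reward

Let $\mathcal T$ be the family of nonempty subsets of $[f]$. A state of the EP-MDP is a pair $x=(s,T)$ with $T\in\mathcal T$, and the initial state is $(s_0,[f])$. The next frontier is

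$$T^+=\begin{cases}T\setminus L(s),&\text{if this set is nonempty},\\ [f],&\text{otherwise.}\end{cases}$$

This is the immediate reset of [5]. The rule printed in [1] postpones the reset to the next accepting visit and leaves that visit unpaid. Theorems 1–5 refer to the immediate reset.

A step from $(s,T)$ is *paid* if $L(s)\cap T\ne\emptyset$. Let $0<r<\gamma<1$; these are $r_F$ and $\gamma_F$ in [1]. The reward and discount are

$$(R(x),\Gamma(x))=\begin{cases}(1-r,\ r),&\text{on a paid step},\\ (0,\ \gamma),&\text{otherwise.}\end{cases}$$

The return $\sum_t R(x_t)\prod_{i<t}\Gamma(x_i)$ lies in $[0,1]$. The guarantee of [1] is stated in the limit

$$r\to1,\qquad \theta:=\frac{1-\gamma}{1-r}\to0. \tag{1}$$

## 3 Problem Statement

A *module map* is a function $\phi:\mathcal T\to[m]$, chosen without knowledge of the MDP. In state $(s,T)$ the learner observes $y=(s,\phi(T))$. It therefore has $m$ modules per automaton state, and each is exact in $s$. Let $X$ be the set of reachable EP-MDP states and $Y$ the set of their observations. Write $x\in y$ if $x$ has observation $y$. An *actor* is a possibly randomized policy $\pi(a|y)$.

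Training episodes start at $(s_0,[f])$. At each step the action is uniformly random with probability $\epsilon\in(0,1)$, and is otherwise drawn from $\pi$. After the transition is stored, the episode ends with probability $\lambda\in(0,1)$. Put

$$\kappa=1-(1-\epsilon)(1-\lambda).$$

Let $d(x)>0$ be the expected number of steps per episode taken from $x\in X$, and let $d(y)=\sum_{x\in y}d(x)$. A critic that equals the least-squares fit to its own one-step targets satisfies

$$Q(y,a)=\sum_{x=(s,T)\in y}\frac{d(x)}{d(y)}\Big[R(x)+\Gamma(x)\sum_{s'}p_S(s'|s,a)\,V\big(s',\phi(T^+)\big)\Big], \tag{2}$$

where $V(y)=\max_aQ(y,a)$. The right side is a contraction, so each actor determines a unique $Q$.

**Definition 1.** An actor is an *equilibrium* if it uses only actions that maximize its own $Q$.

Equilibria are the fixed points of collecting data, fitting the critic and making the actor greedy. They always exist. Indeed, $d$ and $Q$ depend continuously on $\pi$, so Kakutani's theorem applies to the greedy correspondence.

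**Definition 2.** A *schedule* is a sequence of parameters $(r,\gamma,\epsilon,\lambda)$ satisfying (1). A module map is *reliable* for a schedule if the following holds for every $\mathcal M$. From some point of the schedule on, every equilibrium, run without exploration, satisfies the task with probability $P^*(s_0)$.

**Problem 1.** For each schedule, find the least number of modules of a reliable map.

## 4 Module Design

Section 4.1 gives the map that attains the upper bound. Section 4.2 bounds the spurious reward that averaging can create.

### 4.1 Least Pending Index

We use $\phi(T)=\min T$, which has $f$ modules. In module $j$, a state whose label contains $j$ is certainly paid. Any other state leaves the module unchanged.

The critic still cannot tell whether visits to other accepting sets are paid, or which module follows $j$. It may even predict that rounds are completed without any visit to some accepting set.

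### 4.2 Properties of the Averaged MDP

Equation (2) is the Bellman equation of an MDP on $Y$, which we call the *averaged MDP* of $\pi$. At every step from $y$, it draws a fresh $x\in y$ with probability $d(x)/d(y)$ and makes one step from $x$. Let $\rho(y)$ be the probability that this step is paid. Given the whole past and the action, the next state in $S$ still has law $p_S(\cdot|s,a)$.

**Lemma 1.** A path segment of the EP-MDP whose labels all omit an index $j$ has at most $2f$ paid steps.

*Proof.* There are at most $f$ paid steps up to and including the first reset. After that reset $j$ stays pending, so there is no further reset and at most $f-1$ steps are paid. ∎

Lemma 1 fails for paths of the averaged MDP. The next lemma recovers a version of it in expectation, from every starting observation, however rarely that observation occurs in the data.

**Lemma 2.** Let $\phi$ and $\pi$ be arbitrary. Let $Z\subseteq Y$ be a set of observations whose labels all omit an index $j$. In the averaged MDP of $\pi$, started anywhere in $Z$, the expected return that $\pi$ collects before leaving $Z$ is at most $2f|Z|\,\omega$, where

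$$\omega=\max\{1-r,\ \kappa/\theta\}.$$

*Proof.* Let $\bar P$ be the transition matrix of the averaged MDP under the exploring policy. Let $n(y)$ be the expected number of paid steps of this chain before it leaves $Z$ or the episode ends. Then $n=0$ outside $Z$, and $n=\rho+(1-\lambda)\bar Pn$ on $Z$.

Let $t_1<t_2$ be consecutive values in $\{0\}\cup n(Z)$, and let $H=\{y:n(y)\ge t_2\}\subseteq Z$. Since $n\le t_1$ outside $H$, every $y\in H$ satisfies

$$\rho(y)\ge n(y)-t_1-(1-\lambda)\sum_{y'\in H}\bar P(y,y')\big(n(y')-t_1\big).$$

Multiplying by $d(y)$ and summing over $H$ gives

$$\sum_{y\in H}d(y)\rho(y)\ge\sum_{y'\in H}\big(n(y')-t_1\big)I(y'), \tag{3}$$

where $I(y')=d(y')-(1-\lambda)\sum_{y\in H}d(y)\bar P(y,y')$.

Both sides can be read in the real EP-MDP. The quantity $(1-\lambda)d(y)\bar P(y,y')$ is the expected number of times that a real step from $y$ is followed by a step from $y'$. Hence $I(y')$ is the expected number of real sojourns in $H$ that begin at $y'$. Put $J=\sum_{y'\in H}I(y')>0$.

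The left side of (3) is the expected number of real paid steps in $H$, which is at most $2fJ$ by Lemma 1. The right side is at least $(t_2-t_1)J$. So every gap $t_2-t_1$ is at most $2f$, and $n\le2f|Z|$.

Now let $N$ be the transition matrix of the averaged MDP under $\pi$, restricted to $Z$. Put $n_u=(\mathrm{Id}-uN)^{-1}\rho$ for $0<u<1$. Since $\Gamma\le\gamma$, the return in question is at most $(1-r)n_\gamma$. Entrywise, $(1-\kappa)N\le(1-\lambda)\bar P$, so $n_{1-\kappa}\le n\le 2f|Z|$.

If $\gamma\le1-\kappa$, then $n_\gamma\le2f|Z|$. Otherwise the resolvent identity gives

$$n_\gamma=n_{1-\kappa}+(\gamma-1+\kappa)(\mathrm{Id}-\gamma N)^{-1}Nn_{1-\kappa}\le2f|Z|\,\frac{\kappa}{1-\gamma}.$$

Multiplying by $1-r$ proves the lemma. ∎

## 5 Learning-based Control Synthesis

### 5.1 Sufficiency of $f$ Modules

**Theorem 1.** For every $\mathcal M$ there is $c>0$ with the following property. If $\phi(T)=\min T$ and $1-r$, $\theta$ and $\kappa/\theta$ are all at most $c$, then every equilibrium satisfies the task with probability exactly $P^*(s_0)$. For injective $\phi$, the same holds without the condition on $\kappa$.

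*Proof.* See Appendix 8.1. ∎

The injective case is essentially the known guarantee of [1, 3] for finite MDPs. It is included because the same proof covers it. One schedule that meets all the conditions is $1-r=1/n$ and $1-\gamma=\epsilon=\lambda=1/n^2$.

### 5.2 Lower Bounds on the Number of Modules

**Theorem 2.** If $m<f$, there is a six-state MDP with $P^*(s_0)=1$ in which, for all parameter values, every equilibrium has satisfaction probability $0$.

*Proof.* Two singletons share a module, say $\phi(\{1\})=\phi(\{2\})=i$. For $j=1,2$, take states $v_j\to w_j\to u_j$. The states $v_j,w_j$ have label $[f]\setminus\{j\}$, and $u_j$ has the empty label. At $u_j$, the action *stay* leads to $v_j$ and the action *cross* leads to $u_{3-j}$. Let $s_0=v_1$. Traversing the two cycles alternately satisfies the task.

Reading $[f]\setminus\{j\}$ twice turns every frontier into $\{j\}$. So only module $i$ occurs at $u_1$ and $u_2$, and

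$$Q(u_j,i,\mathit{cross})=\gamma V(u_{3-j},i).$$

If *cross* were greedy at both states, then $V(u_1,i)=\gamma^2V(u_1,i)$, so $V(u_1,i)=0$. But $V(u_1,i)>0$, because $(v_1,\{2\})$ is reachable and paid. An equilibrium therefore crosses in at most one direction. It eventually remains in one cycle and omits an index. ∎

**Theorem 3.** Let $\phi$ be non-injective, let $p,\eta\in(0,1)$, and put $D=\frac{4p}{\eta(1-p)}$. There is a seven-state MDP with $P^*(s_0)=p$ in which an equilibrium has satisfaction probability at most $\eta p$ whenever

* (a) $\kappa>D\theta$, or
* (b) it is deterministic and $D\theta<1$.

*Proof.* Choose frontiers with $\phi(T)=\phi(T')=i$ and an index $k\in T'\setminus T$. The MDP is as follows, and all labels not mentioned are empty.

* From $s_0$, it moves with probability $1-\eta$ to a state labeled $[f]\setminus T$, and with probability $\eta$ to a state labeled $[f]\setminus T'$. Both lead to a hub $h$, which is thus entered with frontier $T$ or $T'$.
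* At $h$, the action *loop* leads to a state $\ell$ labeled $\{k\}$, which leads back to $h$.
* At $h$, the action *exit* leads with probability $p$ to an absorbing state $\mathsf{win}$ labeled $[f]$, and otherwise to an absorbing state $\mathsf{lose}$.

Clearly $P^*(s_0)=p$. In every module, $V=1$ at $\mathsf{win}$ and $V=0$ at $\mathsf{lose}$. So *exit* has value $G=\gamma p$, and $V\ge G$ at $h$. Write $\rho=\rho(\ell,i)$. Since $1-r+rG=G+(1-r)(1-G)$,

$$\begin{aligned}Q(h,i,\mathit{loop})-G&\ge\gamma\big[\gamma G+\rho(1-r)(1-G)\big]-G\\&\ge\gamma(1-r)\big[\rho(1-p)-2p\theta\big].\end{aligned} \tag{4}$$

All frontiers in module $i$ take *loop* with the same probability. Hence $\rho\ge d(h,T')/d(h,i)$. Also $d(h,T')\ge\eta(1-\lambda)^2$.

In case (a), each visit to $h$ is the last of its episode with probability at least $\lambda+(1-\lambda)\epsilon/2\ge\kappa/2$. So $d(h,i)\le2(1-\lambda)^2/\kappa$ and $\rho\ge\eta\kappa/2$. Then (4) is positive, and the equilibrium always loops at $(h,i)$.

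In case (b), suppose that the actor exits at $(h,i)$. Each visit to $(h,i)$ is then the last with probability at least $1/2$, so $\rho\ge\eta/2$. Again (4) is positive, which contradicts greediness. So the actor loops.

In both cases a run that enters $h$ with frontier $T$ loops forever, because $k\notin T$. The satisfaction probability is at most $\eta p$. ∎

**Theorem 4.** For every schedule, the least number of modules of a reliable map is

$$\begin{cases}f,&\text{if }\kappa/\theta\to0,\\ 2^f-1,&\text{otherwise.}\end{cases}$$

*Proof.* Recall that equilibria always exist. The first case follows from Theorems 1 and 2. In the second case, injective maps are reliable by Theorem 1. Moreover, $\kappa/\theta\ge c_0$ infinitely often, for some $c_0>0$. Take $\eta=1/2$ and $p$ so small that $D<c_0$. By Theorem 3(a), no non-injective map is reliable. ∎

**Remark 1.** If $\kappa/\theta\to\infty$, for instance at a fixed exploration rate, Theorem 3 applies with $p$ near $1$ and $\eta$ near $0$. Almost all satisfaction probability is then lost. The same holds for deterministic equilibria under every schedule, so randomization is essential in Theorem 1.

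**Remark 2.** Theorem 4 remains true if accepting sets must be disjoint. In both constructions, replace each finite visit to a state with several indices by a path that visits them one at a time. The proof of Theorem 2 is unchanged.

In Theorem 3, pad the two entry paths to equal length. Replace $\mathsf{win}$ by the path $1,\dots,f,f,\dots,1$ followed by the cycle $1,\dots,f$. This path turns every frontier into $[f]$, and every later step is paid. The exit values now lie in $[\gamma^{2f+1}p,\gamma p]$. So the lower bound (4) on the advantage of *loop* holds with $2f+2$ in place of $2$, and it suffices to multiply $D$ by $f+1$.

### 5.3 Linear Critics

In [1] the frontier is passed to the critic as a bit vector. One might hope that generalization across frontiers avoids Theorem 3. For fixed features it does not.

Let $\mathcal V$ be a linear space of functions $\mathcal T\to\mathbb R$ that contains the constants. A *linear critic* has $Q(s,\cdot,a)\in\mathcal V$, with separate weights for every $(s,a)$. Let $\mathcal T_s$ be the set of frontiers reachable at $s$.

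The data are probability distributions $\mu_{s,a}$ on $\mathcal T_s$, of arbitrary origin. They are *$\delta$-covering* if every weight is at least $\delta$. Let $\Pi_{s,a}$ be the orthogonal projection in $L^2(\mu_{s,a})$ onto the restrictions of functions in $\mathcal V$. A *fixed point* satisfies, on each $\mathcal T_s$,

$$Q(s,\cdot,a)=\Pi_{s,a}\Big[T\mapsto R(s,T)+\Gamma(s,T)\sum_{s'}p_S(s'|s,a)V(s',T^+)\Big],$$

where $V=\max_aQ$.

**Theorem 5.** Let $\dim\mathcal V<2^f-1$ and $\zeta\in(0,1)$. There is an MDP with $O(f)$ states, overlapping accepting sets and $P^*(s_0)=1-\zeta$ that has the following property. For every $\delta>0$ there is $c>0$ such that, if $1-r\le c$, $\theta\le c$ and the data are $\delta$-covering, every policy that is greedy for a fixed point has satisfaction probability at most $\zeta$.

*Proof.* See Appendix 8.2. ∎

The bound is tight. In dimension $2^f-1$ every projection is the identity, and the injective case of Theorem 1 applies.

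Theorem 5 covers polynomials of any degree below $f$ in the frontier bits. It also covers self-generated data with fixed $\epsilon$ and $\lambda$, since such data are $\delta$-covering for a $\delta$ independent of the actor. It does not assert that a fixed point exists.

## 6 Case Studies

### 6.1 The Shaping Frontier

Algorithm 2 of [1] shows $T$ to the critic. Its shaped reward also depends on a second set $T_\Phi$ of automaton states not yet visited in the round, and this set is not shown.

We follow the update order of that algorithm and the worked example in [1, Section 5.2]. The current automaton state has already left $T_\Phi$ when a reward is computed. Shaping therefore adds $\Gamma(x)\eta_\Phi(1-r)$ on entering a state of $T_\Phi$ and subtracts nothing. Here $\eta_\Phi>0$ is the shaping parameter.

Consider $\lozenge\big(a\wedge(\neg b\ \mathsf U\ c)\big)$ with mutually exclusive $a,b,c$. Its automaton has the transitions

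$$q_0\xrightarrow{a}q_1,\qquad q_1\xrightarrow{b}q_0,\qquad q_1\xrightarrow{c}q_2,$$

self-loops otherwise, and the single accepting set $\{q_2\}$.

The system is deterministic and starts in an unlabeled state $h$. The action *loop* visits an $a$-state and a $b$-state and returns to $h$. The action *go* visits another $a$-state and then an absorbing $c$-state, which satisfies the task.

**Proposition 1.** Let the replay data consist of whole episodes of at most $3n$ steps and contain every reachable transition. Let the critic be an exact table over the EP-MDP. If

$$\frac{\gamma^2\eta_\Phi}{3n\theta}>1+2\eta_\Phi(1-r), \tag{5}$$

then the greedy policy of its fixed point has satisfaction probability $0$.

*Proof.* The fixed point is the optimal action-value function when each reward is replaced by its mean in the data. An episode uses the loop's transition into $q_1$ at most $n$ times, and the first use earns the bonus. So this transition has mean reward at least $\gamma\eta_\Phi(1-r)/n$.

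Looping forever is therefore valued at no less than $\gamma^2\eta_\Phi(1-r)/\big(n(1-\gamma^3)\big)$, which is at least the left side of (5). The action *go* earns a base return of at most $1$ and two bonuses, so its value is at most the right side. The greedy policy loops forever. ∎

For fixed $\eta_\Phi$ and $n$, condition (5) always holds in the limit (1). With $r=0.99$, $\gamma=0.9999$ and the 200-step limit used for two tasks in [1], it holds for all $\eta_\Phi\ge2.2$. The value of $\eta_\Phi$ is not reported in [1], and the proposition makes no claim about the tasks tested there.

### 6.2 Results Summary

The table lists the exact requirement per automaton state, in the worst case over finite MDPs and in the limit (1).

| Learner | Requirement | $f=12$ |
|---|---|---|
| Randomized actor, $\kappa/\theta\to0$ | $f$ modules | 12 |
| Randomized actor, any other schedule | $2^f-1$ modules | 4095 |
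| Deterministic actor, any schedule | $2^f-1$ modules | 4095 |
| Linear critic with bias, covering data, overlapping sets | dimension $2^f-1$ | 4095 |

## 7 Conclusions

With a deterministic actor, or with a fixed rate of exploration or restarts, the frontier embedded by Cai et al. cannot be compressed by any module map. With a randomized actor and $\kappa=o(\theta)$, it can be compressed exponentially at no loss in satisfaction probability. The boundary is set by the ratio of the two discount rates.

We have not shown that a particular learning rule converges to the equilibria of Theorem 1. Continuous state spaces in that theorem, and learned nonlinear features in Theorem 5, also remain open.

## 8 Appendix

### 8.1 Proof of Theorem 1

Let $\pi$ be an equilibrium. Then $V$ is both the optimal value of its averaged MDP and the value of $\pi$ there. If $\phi$ is injective, the averaged MDP is the EP-MDP, and Lemma 1 gives the conclusion of Lemma 2 with $\omega=1-r$. We use this $\omega$ in that case. Below, $C$ denotes constants that depend only on $\mathcal M$, and $s$ is the state component of $y$.

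**Step 1: $V(y)\le P^*(s)+C\omega$.** Run $\pi$ in the averaged MDP. By (F1) it reaches $W$ with probability at most $P^*(s)$, and it then collects at most $1$.

Cut the path before $W$ into maximal sojourns in a non-accepting MEC and single steps at states outside all MECs. A piece can end only with a state–action pair outside all MECs. By (F2), the expected number of pieces is at most $C$. By Lemma 2 and the strong Markov property, each sojourn contributes at most $2f|Y|\omega$ in expectation. Each single step contributes at most $1-r\le\omega$.

**Step 2: $V(y)\ge P^*(s)-C\theta$.** In the averaged MDP, follow the policy of (F1) until $W$ is reached. Then choose uniformly among the actions of the accepting MEC. The expected time to reach $W\cup\{P^*=0\}$ is at most $C$.

Inside $W$, the current module determines $j=\min T$, and unpaid steps do not change the module. A state whose label contains $j$ is reached in expected time at most $C$. If no earlier step was paid, the step from that state is paid. So the expected wait for a paid step is at most $C$, from every observation in $W$.

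We read discounting as stopping, as in [16]. Independently, let each paid step trigger a success with probability $1-r$, and each unpaid step a failure with probability $1-\gamma$. The expected return is the probability that the first trigger is a success.

Let $\tau$ be the first time of a success or of a visit to $\{P^*=0\}$. Then $\mathbb E\tau\le C/(1-r)$, and a success occurs at $\tau$ with probability at least $P^*(s)$. A failure precedes $\tau$ with probability at most $(1-\gamma)\mathbb E\tau\le C\theta$.

**Step 3: greedy actions preserve $P^*$.** For $v\in[0,1]$ we have $|R+\Gamma v-v|\le1-r\le\omega$. By (2) and Steps 1 and 2, every action $a$ used by $\pi$ at $y$ satisfies

$$\sum_{s'}p_S(s'|s,a)P^*(s')\ge P^*(s)-C(\theta+\omega).$$

There are finitely many pairs $(s,a)$, so for small $c$ the left side equals $P^*(s)$. Hence $P^*(s_t)$ is a martingale when $\pi$ is run in the real EP-MDP.

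**Step 4: the real run does not stall.** Consider a recurrent class of this real Markov chain whose labels omit an index. By Lemma 1, none of its states is paid. So its frontier $T$ is constant, and its labels omit $j=\min T$.

Let $Z$ be the set of its observations. A label that omits $j$ leaves the module unchanged, whichever frontier of that module is drawn. So $Z$ is closed under $\pi$ in the averaged MDP as well. Lemma 2 gives $V\le C\omega$ on $Z$, and Step 2 gives $P^*\le C(\theta+\omega)$ there. For small $c$, this forces $P^*=0$ on the class.

In every other recurrent class the task holds almost surely. Letting $t\to\infty$ in $P^*(s_0)=\mathbb E\,P^*(s_t)$ shows that $\pi$ satisfies the task with probability at least $P^*(s_0)$. ∎

### 8.2 Proof of Theorem 5

**Step 1: four cases.** For $B\subseteq[f]$, let $o_B(T)$ be $1$ if $T\cap B\neq\emptyset$ and $0$ otherwise. Put $b_k=o_{\{k\}}$, and let $\chi_k$ be the indicator of the frontier $\{k\}$. At least one of the following holds.

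* **Case A.** For some $k$, no function in $\mathcal V$ agrees with $b_k$ on $\mathcal T\setminus\{\{k\}\}$.
* **Case B.** For some $k$ and $\alpha<0$, we have $b_k\notin\mathcal V$ and $b_k+\alpha\chi_k\in\mathcal V$.
* **Case C.** The same holds with $\alpha>0$.
* **Case D.** Every $b_k$ lies in $\mathcal V$.

The functions $1-o_{[f]\setminus U}(T)=\mathbf 1[T\subseteq U]$, for $U\in\mathcal T$, form a triangular basis of $\mathbb R^{\mathcal T}$. So in Case D we may fix a nonempty $B_0$ with $o_{B_0}\notin\mathcal V$.

Choose a family $\mathcal U$, a waiting action and a list of exits as follows.

| Case | $\mathcal U$ | Waiting action | Exits $B$ |
|---|---|---|---|
| A | $\mathcal T\setminus\{\{k\}\}$ | loop | $\emptyset$ |
| B | $\mathcal T$ | loop | $\emptyset$ |
| C | $\mathcal T$ | idle | $\{k\}$ and $[f]$ |
| D | $\mathcal T$ | idle | $\{j\}$ for $j\in B_0$ |

**Step 2: the MDP.** Put $p=1-\zeta$ and $\eta=\zeta2^{-f}$. The state $s_0$ has label $[f]$, so it resets the frontier. It is followed by an acyclic part with one action per state, which ends in an unlabeled hub $h$.

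In this part, one fair coin for each $j$ decides whether a state labeled $\{j\}$ is visited or skipped. In Case A the index $k$ comes last, and it is always visited if no other index was skipped. This needs $O(f)$ states. The frontier at $h$ lies in $\mathcal U$, and each member of $\mathcal U$ has probability at least $2^{-f}$.

At $h$, *idle* is a self-loop. The action *loop* leads to a state $\ell$ labeled $\{k\}$ and back to $h$. Both keep the frontier in $\mathcal U$. Exit $B$ leads

* to $s_0$ with probability $1-\eta$,
* to $\mathsf{win}$ with probability $\eta p$,
* to a state $t_B$ labeled $B$, and then to $\mathsf{lose}$, with probability $\eta(1-p)$.

The states $\mathsf{win}$ and $\mathsf{lose}$ are as in Theorem 3. Up to a null set, the task holds exactly when $\mathsf{win}$ is reached. So $P^*(s_0)=p$.

Call $T\in\mathcal U$ *stalling* if the waiting action leaves $T$ unchanged and has strictly larger $Q$-value at $(h,T)$ than every exit. If such a frontier exists, a greedy policy passes through $s_0$ at most $2^f$ times in expectation. It then reaches $\mathsf{win}$ with probability at most $\eta2^f=\zeta$.

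We therefore assume that a fixed point has no stalling frontier, and derive a contradiction for small $c$.

**Step 3: the exit values.** Constants in $O(\cdot)$ depend only on $\mathcal V$, $\zeta$ and $\delta$. Every projection fixes constants and has sup-norm at most $\delta^{-1/2}$.

The fixed-point equation gives $V=0$ at $\mathsf{lose}$. At $\mathsf{win}$ and at $s_0$ the targets do not depend on $T$. So $V=1$ at $\mathsf{win}$, and $V$ equals some constant $v$ at $s_0$. At $t_B$ we have $V=(1-r)w_B$, where $w_B$ is the projection of $o_B$ at that state. Hence exit $B$ has value

$$G+\gamma\eta(1-p)(1-r)\,w_B,\qquad G=\gamma\big((1-\eta)v+\eta p\big). \tag{6}$$

In Cases A and B, let $\Pi$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the data at $\ell$. In Case C, let them refer to the data at $t_{\{k\}}$. Put $e=b_k-\Pi b_k$. Then $e\perp\mathcal V$ and $\langle e,b_k\rangle=\|e\|^2$.

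On $\mathcal U$, the function $b_k$ agrees with no member of $\mathcal V$. So $c_1\le\|e\|\le1$, for some $c_1>0$ depending only on $\mathcal V$ and $\delta$. In Cases B and C, orthogonality to $b_k+\alpha\chi_k$ gives

$$\langle e,\chi_k\rangle=-\|e\|^2/\alpha. \tag{7}$$

**Step 4: an inequality for Cases A and B.** The only exit has value $G$. Let

$$q=Q(h,\cdot,\mathit{loop})-G=\gamma V(\ell,\cdot)-G.$$

No frontier stalls, so $q\le0$ and $V(h,\cdot)=G$ on frontiers that omit $k$. After $\ell$ the frontier omits $k$, except that $\{k\}$ becomes $[f]$. The fixed-point equation at $\ell$ thus reads $q+\beta=\Pi u$, where

$$u=Kb_k+\sigma\chi_k,\qquad \beta=(1-\gamma^2)G,$$

$$K=\gamma\big[(1-r)(1-G)+(1-\gamma)G\big],\qquad\sigma=\gamma r\max\{q([f]),0\}.$$

In Case A all terms containing $\sigma$ are absent. Since $u\,(1-b_k)=0$,

$$\langle q+\beta,\,1-b_k\rangle=\langle u,\,\Pi(1-b_k)\rangle=\langle u,\,1-b_k+e\rangle=\langle u,e\rangle.$$

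The left side is at most $|\beta|$. With (7), this gives

$$\big(K+\sigma/|\alpha|\big)\,\|e\|^2\le|\beta|. \tag{8}$$

**Step 5: $G$ is close to $p$.** Put $\xi=(1-r)(1+|G|)$. In Cases A and B, $K$ and $\beta$ are $O(\xi)$. By (8) and $\sigma\ge0$, so is $\sigma$, and hence so is $q$. In Cases C and D no frontier stalls, so $V(h,\cdot)$ is the maximum of the values (6). In all cases, $V(h,\cdot)=G+O(\xi)$.

Forming a target and projecting it preserves this estimate, up to a constant factor. Backward induction through the acyclic part gives $v=G+O(\xi)$. Then (6) gives $\eta(G-p)=O(\xi)$. For small $1-r$, it follows that $G=p+O(1-r)$.

**Step 6: the contradiction.** In Cases A and B, we now have $K\ge\gamma(1-r)(1-p)/2$ and $|\beta|\le2(1-\gamma)$. So (8) gives $\theta\ge\gamma(1-p)c_1^2/4$, which is false for small $c$.

In Cases C and D, write $E=V(h,\cdot)$. The action *idle* has value $\gamma\Pi_{h,\mathit{idle}}E\le E$. The difference $E-\gamma\Pi_{h,\mathit{idle}}E$ is nonnegative. Projections preserve means, so its mean under $\mu_{h,\mathit{idle}}$ is $O(1-\gamma)$. By $\delta$-covering, it is $O(1-\gamma)$ everywhere. By (6), the function $F=\max_Bw_B$ therefore satisfies

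$$\operatorname{dist}_\infty(F,\mathcal V)=O(\theta). \tag{9}$$

In Case D, $F=\max_{j\in B_0}b_j=o_{B_0}$ is a fixed function outside $\mathcal V$. This contradicts (9) for small $c$.

In Case C, $F=\max\{b_k-e,1\}$. Wherever $F>1$, we have $-e\ge F-1$. Let $\mu_k$ be the weight of the frontier $\{k\}$. By (7),

$$F(\{k\})-1=-e(\{k\})=\frac{\|e\|^2}{\alpha\mu_k}.$$

Hence

$$\langle-e,F\rangle=\langle-e,F-1\rangle\ge\|F-1\|^2\ge\frac{\|e\|^4}{\alpha^2\mu_k}\ge\frac{c_1^4}{\alpha^2}.$$

But $e\perp\mathcal V$ and $\|e\|\le1$, so (9) gives $\langle-e,F\rangle=O(\theta)$. This is a contradiction for small $c$. ∎
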